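# Generic identification and adaptive maximum likelihood in multi-factor latent variable models with unknown link parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference in latent variable models presupposes that the parameters are identified. For binary items this is well understood under the probit link, where it reduces to linear factor analysis. We determine what is identified for an arbitrary family of increasing links that are bounded and analytic in a strip, with up to $r$ unknown shape parameters per item. The model has $q\ge2$ normal factors and $p\ge r+5$ items, with $p\ge6$ if $q=2$. For almost every true parameter, and against every other parameter of the model, the binary responses determine the whole joint distribution of the underlying variables, up to the scale of each variable. The response surfaces are therefore generically identified up to rotation below the Ledermann bound. The bound can be dropped for many families, including the multidimensional three- and four-parameter logistic models and Student links with unknown degrees of freedom. With $p$ fixed and a compact parameter set, estimators based on a nondegenerate adaptive Gauss–Hermite rule recover the identified quantities at rate $n^{-1/2}$ when the number of nodes grows like any positive power of the sample size $n$.

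## 1. Introduction

Psychologists, educational researchers and ecologists often explain the association among discrete observations by a few unobserved factors. In the generalized linear latent variable model (GLLVM) of Moustaki and Knott [17], the items $y_1,\dots,y_p$ are independent given $z\sim N_q(0,\mathrm{Id})$. For binary items we write

$$
P(y_j=1\mid z)=F_j(\alpha_{0j}+\alpha_j^Tz;\phi_j),\qquad j=1,\dots,p. \tag{1.1}
$$

Here $\alpha_{0j}$ is an intercept, $\alpha_j$ is a vector of loadings, and $\phi_j$ collects the unknown parameters of the link $F_j$. These may describe guessing, slipping, asymmetry or tail weight.

Much of the theory of these models concerns the integral in the likelihood. Huber, Ronchetti and Victoria-Feser [12] studied its Laplace approximation. Bianconcini [4] studied adaptive Gauss–Hermite (AGH) estimators as both $n$ and $p$ grow, and Jin and Andersson [13] revised the quadrature error rate. Cui and Xu [5] treated the exact marginal likelihood with diverging $p$. A real test has a fixed length, and the first question is then whether its $2^p$ cell probabilities determine the parameters. In [4, Appendix C], this is stated without proof for the logit link.

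For the probit link, Takane and de Leeuw [23] showed that (1.1) is a dichotomized linear factor model. The results of Anderson and Rubin [2] and Bekker and ten Berge [3] then apply, and the dividing line is the bound $(p-q)^2=p+q$ of Ledermann [14]. Fang *et al.* [8] used this reduction for bifactor models. It is unavailable for other links, as Li, Gibbons and Ročková [15] point out for the logit.

For models with guessing, San Martín, Rolin and Castro [22] analyzed one factor with equal loadings. San Martín, González and Tuerlinckx [21] considered fixed abilities. Douglas [7] and He [11] allowed general response curves for one factor, with the number of items tending to infinity. We are not aware of a published theorem for a general link family and a fixed number of items. Some restriction on the factors is needed, since Cui and Xu [6] showed that exact identification fails when their distribution is left free.

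In this paper we give such a theorem for analytic link families and at least two normal factors. Each binary item records the sign of an underlying variable, so the scale of that variable is lost. We prove that, with $r+5$ items (at least six if $q=2$) and outside a null set of true parameters, **nothing else is lost**. Identification of the discrete model thus reduces to an elementary question about linear models. As in Allman, Matias and Rhodes [1], the statement is generic in the true parameter and global in the competing one. The exceptional role of the normal distribution parallels the theorem of Reiersøl [19] on errors in variables.

Section 2 sets out the model and the estimators. Section 3 states the identification theorem and its asymptotic consequences. Section 4 treats specific links and non-binary items, and Section 5 concludes. The main proofs are in the appendices.

## 2. The model and its estimation by adaptive quadrature

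Let $\phi_j$ range over an open connected set $\Phi_j\subset\mathbb R^{r_j}$, where $0\le r_j\le r$. The link family may differ between items. Throughout, we assume the following.

**(A)** Each $F_j(\cdot;\phi)$ is strictly increasing with values in $(0,1)$. For every $\phi^0\in\Phi_j$ there is $\delta>0$ such that $F_j$ extends to a bounded holomorphic function of $(\eta,\phi)$ on $\{|\operatorname{Im}\eta|<\delta,\ \|\phi-\phi^0\|<\delta\}$.

Let $A$ be the matrix with rows $\alpha_j^T$, and put $\Sigma=AA^T$. The parameter $\theta=(\alpha_0,A,\phi)$ ranges over $\Theta=\mathbb R^p\times\mathbb R^{p\times q}\times\prod_j\Phi_j$. The law of $y$ is described by the vector $m(\theta)$ of moments $m_S=E\prod_{j\in S}y_j$, $S\subset\{1,\dots,p\}$. We call $\tilde\theta\in\Theta$ a *competitor* of $\theta$ if $m(\tilde\theta)=m(\theta)$. Quantities computed at $\tilde\theta$ carry a tilde.

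Take $e_1,\dots,e_p$ independent of each other and of $z$, with values in $[-\infty,\infty]$ and $P(e_j\le\eta)=F_j(\eta;\phi_j)$. Infinite values represent guessing and slipping. The *underlying variables* are

$$
y_j^*=\alpha_{0j}+\alpha_j^Tz-e_j,\qquad y_j=1\{y_j^*\ge0\}.
$$

Their margins are described by

$$
G_j(x)=P(y_j^*\ge-x)=E\,F_j(\alpha_{0j}+x+\alpha_j^Tz;\phi_j).
$$

On the set $\Theta^\circ$ where every $\alpha_j\ne0$, the function $G_j$ is entire and $G_j'(0)>0$. There we define

$$
\gamma_{jl}=\frac{G_j^{(l)}(0)}{G_j'(0)^l}\quad(l\ge0),\qquad w_{ij}=G_i'(0)G_j'(0)\Sigma_{ij}. \tag{2.1}
$$

Note that $\gamma_{j1}=1$. Let $I(\theta)$ consist of all the sequences $\gamma_j=(\gamma_{jl})_{l\ge0}$ and all the $w_{ij}$ with $i<j$. Then $I(\tilde\theta)=I(\theta)$ if and only if there are $\lambda_1,\dots,\lambda_p>0$ with

$$
\tilde G_j(\lambda_jx)=G_j(x)\ \text{ for all } j,x,\qquad \tilde\Sigma_{ij}=\lambda_i\lambda_j\Sigma_{ij}\ \text{ for } i\ne j. \tag{2.2}
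$$

The probability of a response pattern is $P(y;\theta)=\int g(y\mid z;\theta)\varphi_q(z)\,dz$, where $g$ is the conditional probability given by (1.1) and $\varphi_q$ is the standard normal density. Let $x_t,v_t$, $t=1,\dots,k$, be the Gauss–Hermite nodes and weights for $e^{-x^2}$. The AGH approximation is

$$
P_k(y;\theta)=2^{q/2}|\det T|\sum_{t_1,\dots,t_q}g(y\mid z_t;\theta)\,\varphi_q(z_t)\prod_{i=1}^qv_{t_i}e^{x_{t_i}^2}, \tag{2.3}
$$

where $z_t=\hat z+\sqrt2\,T(x_{t_1},\dots,x_{t_q})^T$. The centre $\hat z$ and the matrix $T$ depend on $(y,\theta)$.

Given $n$ independent patterns, let $\ell$ be the log-likelihood and $\ell_k$ its version based on (2.3). The AGH estimator $\hat\theta$ maximizes $\ell_k$, up to $o(1)$, over a compact set $\Theta_c\subset\Theta$. We require the rule to be nondegenerate.

**(Q)** $\hat z$, $T$ and $T^{-1}$ are bounded on $\Theta_c$, uniformly in $k$.

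Liu and Pierce [16] take $\hat z$ to be the mode of the integrand and $TT^T$ the inverse curvature there. This choice satisfies (Q) when all $F_j$ and $1-F_j$ are log-concave, because the negative log-integrand then has Hessian at least $\mathrm{Id}$. In other cases (Q) can be enforced by truncation.

## 3. Statistical properties of the model and of the estimators

### 3.1. Relationship with the underlying variables

**Theorem 3.1 (Identification).** *Assume (A), $q\ge2$ and $p\ge r+5$, with $p\ge6$ if $q=2$. There is a Lebesgue null set $\mathcal N\subset\Theta$, invariant under rotation of the factors, such that for $\theta\notin\mathcal N$ and every $\tilde\theta\in\Theta$ the following are equivalent.*

1. *The binary vector $y$ has the same law under $\theta$ and $\tilde\theta$.*
2. *For some $\lambda_1,\dots,\lambda_p>0$, the law of $(\lambda_1y_1^*,\dots,\lambda_py_p^*)$ under $\theta$ is the law of $y^*$ under $\tilde\theta$.*
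3. *$\tilde\theta\in\Theta^\circ$ and $I(\tilde\theta)=I(\theta)$.*

The number of items does not grow with $q$, and no identification condition is imposed on the link family.

The proof, in Appendix A, has three steps. First, an expansion at small loadings shows that any $p-1$ items leave only countably many values for their part of $I$. Second, by redrawing the items one at a time, we show that the competing value of $\gamma_j$ lies in a countable set determined by item $j$ alone. Third, we vary the angles between the loading vectors while both sets of item curves stay fixed. The resulting functional equation forces $\tilde\gamma_j=\gamma_j$.

We say that the *response surfaces are identified* at $\theta$ if, for every competitor, there is an orthogonal matrix $O$ such that

$$
F_j(\tilde\alpha_{0j}+\tilde\alpha_j^TOz;\tilde\phi_j)=F_j(\alpha_{0j}+\alpha_j^Tz;\phi_j)\quad\text{for all } j,z.
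$$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the response surfaces are identified at almost every $\theta$ in each of the following cases.*

*(a) $q<p$ and $(p-q)^2>p+q$.*

*(b) For each item, either no member of its link family is an entire function, or $F_j=c_j+(d_j-c_j)F_{0j}$, where $F_{0j}$ is a known non-normal distribution function and $c_j,d_j$ are known or unknown.*

*If all links are probit, $q\le p$ and $(p-q)^2<p+q$, then identification fails at almost every $\theta$.*

Hence, when the items share a known distribution function satisfying (A) as their link, the Ledermann bound is an obstruction only if that distribution is normal. The proof is in Appendix B.

### 3.2. Asymptotic behavior with a fixed number of items

The next result needs no condition beyond those of Theorem 3.1 and (Q). It applies even when $\theta$ itself is not identified.

**Proposition 3.3 (Consistency).** *Assume (Q) and the conditions of Theorem 3.1, and let the true value be $\theta_0\in\Theta_c\setminus\mathcal N$. For each coordinate $\iota$ of $I$ and every $N>0$, as $n,k\to\infty$ with $p$ and $q$ fixed,*

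$$
\iota(\hat\theta)-\iota(\theta_0)=O_p\big[\max(n^{-1/2},k^{-N})\big].
$$

For inference on $\theta$, take $q\le p$ and remove rotations by making $A$ lower triangular with positive diagonal. We also need the parametrization of each item to be regular.

**(R)** The curve $x\mapsto F_j(a+\sigma x;\phi)$ determines $(a,\sigma,\phi)$ for $\sigma>0$. For every $\phi$, the $r_j+3$ functions $F_j'$, $\eta F_j'$, $F_j''$ and $\partial_\phi F_j$ of $\eta$ are linearly independent.

**Proposition 3.4 (Asymptotic normality).** *Assume (Q), (R) and the conditions of Corollary 3.2, case (a) or (b). Let $\Theta_c$ be a compact set of triangular parameters, and let $k\ge n^\varrho$ for some $\varrho>0$. For almost every $\theta_0$ interior to $\Theta_c$ in the triangular parameter space, the Fisher information $B(\theta_0)$ is nonsingular and*

$$
\sqrt n(\hat\theta-\theta_0)\to^DN\big(0,B(\theta_0)^{-1}\big).
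$$

Both propositions are proved in Appendix C. The passage from a uniform likelihood error to the estimator is standard; see Griebel *et al.* [10]. The new ingredient is that identification and nonsingularity are proved.

## 4. Specific links and other types of item

Let $\Lambda(\eta)=1/(1+e^{-\eta})$. For each family in Table 1, the parameters $(\alpha_0,\Sigma,\phi)$ are identified almost everywhere, for every $q\ge2$.

**Table 1.** Numbers of items that suffice for generic identification.

| Link | Unknown link parameters | Items |
|---|---|---|
| Known non-normal distribution function satisfying (A) | none | 5 (6 if $q=2$) |
| Three-parameter logistic, $c+(1-c)\Lambda$ | $0<c<1$ | 6 |
| Four-parameter logistic, $c+(d-c)\Lambda$ | $0<c<d<1$ | 7 |
| Asymmetric link $\Lambda^\xi$ of Samejima [20] | $\xi>0$ | 6 |
| Student distribution function | degrees of freedom | 6 |

In the last four rows, (A) follows from the formula for the link or its density. Each of these links has singularities on the imaginary axis, so Corollary 3.2(b) applies. A response curve determines $c$ and $d$ through its limits, $\xi$ through the ratio of its two exponential tail rates, and the degrees of freedom through its tail index. It then determines the intercept and the length of the loading vector. The first three rows also satisfy (R), as shown in Appendix B.

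The first row includes the logit and complementary log-log links. It covers both simulation designs of [4], one of which, $(p,q)=(6,3)$, lies exactly on the Ledermann bound.

Now let the items be real-valued, with conditional law depending on $\eta_j=\alpha_{0j}+\alpha_j^Tz$ and $\phi_j$. Suppose that, for each rational $t$, the function $F_{jt}(\eta;\phi)=P(y_j>t\mid\eta;\phi)$ either satisfies (A) or is identically $0$ or $1$. This holds for normal items with unknown variance, for Poisson and binomial items with canonical links, and for cumulative logit items. Define $G_{jt}$ from $F_{jt}$ as in Section 2.

**Proposition 4.1 (Mixed items).** *Let $p,q,r$ be as in Theorem 3.1. For almost every $\theta$, a parameter $\tilde\theta$ gives the same law of $y$ if and only if (2.2) holds for all the $G_{jt}$, with constants $\lambda_j$ that do not depend on $t$.*

*Proof.* Apply Theorem 3.1 to each of the countably many vectors of nontrivial rational cut points. Together, these dichotomizations determine the law of $y$. When no $\Sigma_{ij}$ vanishes, the equations $\tilde\Sigma_{ij}=\lambda_i\lambda_j\Sigma_{ij}$ have at most one positive solution. Hence $\lambda$ is the same for all cut points. ∎

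## 5. Conclusions

For analytic link families and at least two normal factors, a short binary test generically identifies the law of its underlying variables up to scale. This settles generic identification for such models once they have $r+5$ items, and at least six when $q=2$. It also justifies AGH inference without letting the test grow.

The results have limits. The one-factor model is not covered, because the proof varies the angles between loading vectors. The null set is not described, so the theorem says nothing about a prescribed confirmatory pattern of zeros or a prescribed value of an unknown link parameter. We do not claim that $r+5$ is minimal. Finally, the proof recovers link shapes from cumulants of order three and higher. These are small when the loadings are small, so accurate estimation may need large samples.

## Appendix A: Proof of Theorem 3.1

### A.1. Preliminaries

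Write $\xi=Az$, and let $\mathcal S_C$ denote convolution with $N(0,C)$. By Fourier transformation, $\mathcal S_C$ is injective on continuous functions of polynomial growth.

The moments $m_S=E\prod_{j\in S}F_j(\alpha_{0j}+\xi_j;\phi_j)$ are defined for every positive semidefinite $\Sigma$. By (A), all derivatives of $F_j$ are bounded in $\eta$, locally uniformly in $\phi$. The formula of Price [18] gives

$$
\frac{\partial m_S}{\partial\Sigma_{ij}}=\frac{\partial^2m_S}{\partial\alpha_{0i}\partial\alpha_{0j}}\quad(i<j),\qquad
\frac{\partial m_S}{\partial\Sigma_{jj}}=\frac12\frac{\partial^2m_S}{\partial\alpha_{0j}^2}. \tag{A.1}
$$

Thus all derivatives of $m$ extend continuously to the closed convex cone of such $\Sigma$. Taylor's formula and the chain rule hold on that cone.

On $\Theta^\circ$, put

$$
\tau_j=(\alpha_{0j},\|\alpha_j\|,\phi_j),\qquad u_j=\alpha_j/\|\alpha_j\|,\qquad X_j=u_j^Tz.
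$$

Let $R=(\rho_{ij})$ be the correlation matrix of $X$. The *curve* of item $j$ is $f_j(x)=F_j(\alpha_{0j}+\|\alpha_j\|x;\phi_j)$. Its coefficients against the Hermite polynomials $He_l$ are

$$
f_{jl}=E[f_j(X_j)He_l(X_j)]=Ef_j^{(l)}(X_j)=\gamma_{jl}w_{jj}^{l/2}.
$$

So $(\gamma_j,w_{jj})$ determines the curve. By Mehler's formula,

$$
\operatorname{Cov}(y_i,y_j)=C_{ij}(\rho_{ij})=\sum_{l\ge1}f_{il}f_{jl}\frac{\rho_{ij}^l}{l!}=\sum_{l\ge1}\gamma_{il}\gamma_{jl}\frac{w_{ij}^l}{l!}. \tag{A.2}
$$

The function $C_{ij}$ is continuous on $[-1,1]$ and vanishes at $0$. On $(-1,1)$ it is analytic, with derivative $E[f_i'(X_i)f_j'(X_j)]>0$. In particular, if no entry of $\Sigma$ vanishes, all items are correlated, and every competitor lies in $\Theta^\circ$.

**Lemma A.1.** *For any number of items and any positive semidefinite $\Sigma,\tilde\Sigma$, condition (2.2) implies statement 2 of Theorem 3.1, and hence statement 1.*

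*Proof.* Fix $S$ and restrict all vectors and matrices to $S$. Put

$$
\Psi(x)=\prod_jF_j(\alpha_{0j}+x_j;\phi_j),\qquad \bar\Psi(x)=\prod_jF_j(\tilde\alpha_{0j}+\lambda_jx_j;\tilde\phi_j),
$$

and $\bar\Sigma_{ij}=\tilde\Sigma_{ij}/(\lambda_i\lambda_j)$. Let $\Delta,\bar\Delta$ be the diagonal parts of $\Sigma,\bar\Sigma$. By (2.2), $\mathcal S_\Delta\Psi=\mathcal S_{\bar\Delta}\bar\Psi$ and $\Sigma+\bar\Delta=\bar\Sigma+\Delta$. Therefore

$$
\mathcal S_{\Delta+\bar\Delta}\mathcal S_\Sigma\Psi=\mathcal S_{\Sigma+\bar\Delta}\mathcal S_\Delta\Psi=\mathcal S_{\bar\Sigma+\Delta}\mathcal S_{\bar\Delta}\bar\Psi=\mathcal S_{\Delta+\bar\Delta}\mathcal S_{\bar\Sigma}\bar\Psi .
$$

Injectivity gives $\mathcal S_\Sigma\Psi=\mathcal S_{\bar\Sigma}\bar\Psi$. This says that $P_\theta(y_j^*\ge-x_j,\ j\in S)=P_{\tilde\theta}(y_j^*\ge-\lambda_jx_j,\ j\in S)$ for all $x$. ∎

It remains to show that statement 1 implies statement 3 almost everywhere.

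### A.2. The local problem

In this subsection the model has $b\ge r+4$ items. Let $D$ denote the differential in $(\alpha_0,\phi,\Sigma)$, with all symmetric directions allowed for $\Sigma$.

**Lemma A.2.** *For almost every $\theta$, $\ker Dm=\ker DI$. Under (R), this kernel is zero.*

*Proof.* **Step 1: the kernel of $DI$.** Dots denote derivatives in a given direction. Put

$$
h_j=\dot\alpha_{0j}F_j'+\tfrac12\dot\Sigma_{jj}F_j''+\dot\phi_j^T\partial_\phi F_j,\qquad h_j^0=(\eta-\alpha_{0j})F_j'-\Sigma_{jj}F_j''.
$$

Both functions belong to $H_j=\operatorname{span}\{F_j',\eta F_j',F_j'',\partial_\phi F_j\}$. This space depends only on $\phi_j$ and has dimension at most $r+3$. By (A.1) and Gaussian integration by parts,

$$
Eh_j(\alpha_{0j}+x+\xi_j)=\dot G_j(x),\qquad Eh_j^0(\alpha_{0j}+x+\xi_j)=xG_j'(x).
$$

In particular $h_j^0\ne0$. With $\beta_j=\dot G_j'(0)/G_j'(0)$, differentiating (2.1) gives

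$$
G_j'(0)^l\,\dot\gamma_{jl}=\frac{d^l}{dx^l}\,E(h_j-\beta_jh_j^0)(\alpha_{0j}+x+\xi_j)\Big|_{x=0}. \tag{A.3}
$$

By analyticity and injectivity of Gaussian convolution, a direction lies in $\ker DI$ exactly when there are numbers $\beta_j$ with

$$
h_j=\beta_jh_j^0,\qquad\dot\Sigma_{ij}=-(\beta_i+\beta_j)\Sigma_{ij}\quad(i\ne j). \tag{A.4}
$$

The possible $h_j$, together with $h_j^0$, span $H_j$. Hence (A.4) defines a subspace of codimension

$$
M(\phi)=\binom b2+\sum_j(\dim H_j-1).
$$

Under (R), $M(\phi)$ is the total number of coordinates.

By (A.1),

$$
\dot m_S=\sum_{j\in S}E\Big[h_j\prod_{a\in S\setminus j}F_a\Big]+\sum_{\{i,j\}\subset S}\dot\Sigma_{ij}\,E\Big[F_i'F_j'\prod_{a\in S\setminus\{i,j\}}F_a\Big].
$$

Integration by parts also gives

$$
E\Big[h_j^0\prod_{a\in S\setminus j}F_a\Big]=\sum_{i\in S\setminus j}\Sigma_{ij}\,E\Big[F_i'F_j'\prod_{a\in S\setminus\{i,j\}}F_a\Big].
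$$

So (A.4) implies $\dot m=0$. It is now enough to prove $\operatorname{rank}Dm\ge M(\phi)$ almost everywhere.

**Step 2: small loadings.** Fix $\phi$. Choose each $\alpha_{0j}$ outside the zeros of $F_j'$ and of the Wronskian of a basis of $H_j$. These zeros are isolated, by analyticity.

Let $\kappa_S$ be the joint cumulant of $(y_j)_{j\in S}$, which is a polynomial in $m$. By (A.1), the Taylor series of $m_S$ in the off-diagonal entries, at a diagonal $\Sigma$, is a sum over loopless multigraphs on $S$. A graph with edge multiplicities $l_{ij}$ contributes

$$
\prod_{i<j}\frac{\Sigma_{ij}^{l_{ij}}}{l_{ij}!}\prod_{j\in S}G_j^{(\deg j)}(0).
$$

This weight factorizes over connected components, so the series of $\kappa_S$ is the sum over connected graphs. The terms with the fewest edges are the trees, which sum to

$$
K_S=\sum_{\text{trees }\mathcal T\text{ on }S}\ \prod_{\{i,j\}\in\mathcal T}w_{ij}\prod_{j\in S}\gamma_{j,\deg j}.
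$$

Every monomial in the Taylor series of $\kappa_S-K_S$ at $\Sigma=0$ has off-diagonal degree at least $|S|$. Along $\Sigma=tAA^T$, $t\downarrow0$, the first derivatives of $\kappa_S-K_S$ are therefore $O(t^{|S|-1})$ in the off-diagonal entries and $O(t^{|S|})$ in the other coordinates.

In the matrix $D\kappa$, divide row $S$ by $t^{|S|-1}$ and multiply each off-diagonal column by $t$. The result converges to $DK$, evaluated at $\Sigma_{jj}=0$ and $\Sigma_{ij}=\alpha_i^T\alpha_j$. This evaluation makes sense because $K$ is polynomial in the off-diagonal entries.

**Step 3: the rank of the limit.** Take a direction in the kernel of the limit. Sets of size one and two give $\dot\gamma_{j0}=0$ and $\dot w_{ij}=0$. Let $2\le l\le r+2$, and suppose that all $\dot\gamma_{jl'}$ with $l'<l$ vanish. The only trees on $l+1$ vertices with a vertex of degree $l$ are stars, so

$$
\sum_{j\in S}\dot\gamma_{jl}\prod_{i\in S\setminus j}w_{ij}=0\qquad\text{whenever }|S|=l+1. \tag{A.5}
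$$

Here $w_{ij}=F_i'(\alpha_{0i})F_j'(\alpha_{0j})\alpha_i^T\alpha_j$, and some $A$ makes all $w_{ij}$ equal to one. For that $A$, since $l+1\le b-1$, we may compare sets that differ in one element. This shows that the $\dot\gamma_{jl}$ are all equal, and hence zero. A maximal minor of (A.5) is thus a nonzero polynomial in $A$.

For almost every $A$, induction now gives $\dot\gamma_{jl}=0$ for $0\le l\le r+2$. By (A.3) with $\xi_j=0$, the function $h_j-\beta_jh_j^0\in H_j$ and its first $r+2$ derivatives vanish at $\alpha_{0j}$. The Wronskian is nonzero there, so this function is zero. The direction satisfies (A.4), and the limit has rank at least $M(\phi)$.

**Step 4: all scales.** For almost every $A$, some minor of $Dm$ of order $M(\phi)$ is therefore nonzero at $tAA^T$ for some $t>0$. Each entry of $Dm$ has the form $E\Psi(\sqrt t\,z)$ with $\Psi$ bounded, and so is analytic in $t>0$. The minor thus vanishes for only countably many $t$. Fubini's theorem completes the proof. ∎

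**Lemma A.3.** *Let $q\ge2$. For almost every $\theta$, the map $I$ takes only countably many values on the competitors of $\theta$. Each competitor has a neighborhood on which every coordinate of $I$ is a Lipschitz function of $m$. If $q=2$ and $b\ge5$, the same holds after all the $w_{jj}$ are appended to $I$.*

*Proof.* Let $d$ denote the differential on the connected open set $\Theta^\circ$. The coordinates of $I$ are analytic there, so $dI$ attains its maximal rank $\nu$ almost everywhere. By Lemma A.2 and the chain rule, $dm$ and $d(m,I)$ also have rank $\nu$ almost everywhere. By semicontinuity, their ranks are at most $\nu$ everywhere.

Hence $\ker dm\subset\ker dI$ throughout the open set $U=\{\operatorname{rank}dm=\nu\}$. By the constant rank theorem, $U$ is covered by countably many coordinate boxes with coordinates $(s,s')$, $s\in\mathbb R^\nu$, in which $m$ is a bi-Lipschitz function of $s$ alone. In each box, $I$ is a smooth function of $s$ alone. A box therefore contributes at most one value of $I$ to each level set of $m$.

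The Sard–Federer theorem [9, Theorem 3.4.3] states, in particular, that a $C^\infty$ map sends the set where its rank is at most $\nu-1$ to a set of $\nu$-dimensional Hausdorff measure zero. So $Z=m(\Theta^\circ\setminus U)$ is such a set, and $m^{-1}(Z)$ is Lebesgue null in each box. For almost every $\theta$, all competitors thus lie in $U$. This proves the first two claims.

If $q=2$, the matrix $(w_{ij})$ has rank at most two. As in [2], take five distinct indices and the vanishing minor with rows $j,i_1,i_2$ and columns $j,i_3,i_4$. The cofactor of $w_{jj}$ is nonzero almost everywhere, and there $w_{jj}$ is a rational function of off-diagonal entries. Appending the $w_{jj}$ leaves $\ker dI$ unchanged almost everywhere, so the same proof applies. ∎

### A.3. Reduction to one item at a time

**Lemma A.4.** *Let $\omega_1,\dots,\omega_L$ be independent random vectors, and let $\zeta(\omega)$ be a Borel function with values in a Polish space. Suppose that, for each $i$, the law of $\zeta$ given all the $\omega_j$ with $j\ne i$ is almost surely purely atomic. Then the law of $\zeta$ is purely atomic.*

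*Proof.* Let $L=2$, and let $\omega'$ be an independent copy of $\omega$. For almost every $\omega$, the event $\zeta(\omega_1',\omega_2)=\zeta(\omega_1,\omega_2)$ has positive probability in $\omega_1'$. For almost every $(\omega_1',\omega_2)$, the event $\zeta(\omega_1',\omega_2')=\zeta(\omega_1',\omega_2)$ has positive probability in $\omega_2'$. By Fubini's theorem, $P\{\zeta(\omega')=\zeta(\omega)\mid\omega\}>0$ almost surely. Thus $\zeta(\omega)$ is almost surely an atom.

For $L>2$, apply this case conditionally on $\omega_3,\dots,\omega_L$ to merge the first two vectors, and use induction. ∎

We return to $p$ items. Let $\mathcal E$ be the set of $\theta\in\Theta^\circ$ with a competitor in $\Theta^\circ$ that has a different value of $I$. We must show that $\mathcal E$ is null.

The corresponding set of pairs $((\alpha_0,\phi,\Sigma),\tilde\theta)$ is a countable union of compact sets. For $\theta\in\mathcal E$, choose $\tilde\theta$ as the lexicographically smallest point in the first nonempty section. Off $\mathcal E$, put $\tilde\theta=\theta$. Define

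$$
\zeta_j=\tilde\gamma_j\ \text{ if } q\ge3,\qquad \zeta_j=(\tilde\gamma_j,\tilde w_{jj})\ \text{ if } q=2.
$$

These are Borel functions of $\theta$, invariant under a common rotation of the loading vectors.

Now make $\theta$ random. Let all $\tau_j$ and $u_j$ be independent, with $\tau_j$ having a positive density and $u_j$ uniform on the sphere. This law has the same null sets as Lebesgue measure.

Fix $j$ and let $i\ne j$. Deleting item $i$ from $\theta$ and $\tilde\theta$ leaves a parameter and a competitor for $p-1$ items. By Lemma A.3, $\zeta_j$ has only countably many possible values given all items except $i$. Apply Lemma A.4 conditionally on $(\tau_j,u_j)$. The law of $\zeta_j$ given $(\tau_j,u_j)$ is then purely atomic, and by rotation invariance it does not depend on $u_j$. Hence

$$
\zeta_j\in\mathcal C_j(\tau_j)\quad\text{almost surely}, \tag{A.6}
$$

where $\mathcal C_j(\tau_j)$ is the countable set of atoms of this law.

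It suffices to prove that $\tilde\gamma_j=\gamma_j$ almost surely for every $j$. Indeed, both parameters then share the last series in (A.2). That series is strictly increasing on $|w|\le(w_{ii}w_{jj})^{1/2}$ and on $|w|\le(\tilde w_{ii}\tilde w_{jj})^{1/2}$. The intervals are nested, so equal covariances give $\tilde w_{ij}=w_{ij}$.

We treat $j=1$, using items $1,2,3$. Almost surely all $\gamma_{jl}$ are nonzero. The reason is that $G_j^{(l)}(0)$ is analytic in $\alpha_{0j}$, and the bounded nonconstant function $G_j$ is not a polynomial.

### A.4. Three or more factors

**Lemma A.5.** *Let $f_1,f_2,f_3$ and $\tilde f_1,\tilde f_2,\tilde f_3$ be fixed item curves, with all $\gamma_{jl}\ne0$. Suppose that, for each $R$ in a non-null set of $3\times3$ correlation matrices, there is a correlation matrix $\tilde R$ such that $(f,R)$ and $(\tilde f,\tilde R)$ give the same law. Then $\tilde\gamma_1=\gamma_1$.*

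*Proof.* Use the covariances $c=(c_{12},c_{13},c_{23})$ as coordinates. The functions $\rho_{ij}=C_{ij}^{-1}(c_{ij})$ and $\tilde\rho_{ij}=\tilde C_{ij}^{-1}(c_{ij})$ are analytic on the open box $V\ni0$ where all six lie in $(-1,1)$. They have positive derivatives and vanish at zero. Let

$$
W=\{c\in V:\det R(c)>0,\ \det\tilde R(c)>0\}.
$$

The boundary of $V$ is null. So are the zero sets of the two determinants, which equal one at $c=0$. The two versions of $m_{123}$ are analytic on $W$, and by hypothesis they agree on a non-null subset of $W$.

*The set $W$ is connected.* For correlations $a_1,a_2,a_3$, the determinant is $1-\sum a_i^2+2a_1a_2a_3$. Moving a nonzero $a_i$ slightly toward zero increases it if $a_i^2>a_1a_2a_3$. When some correlation is zero, every nonzero one satisfies this inequality. Otherwise, the inequality can fail only if $|a_i|$ is strictly smaller than the other two moduli, so it fails for at most one $i$. There are two matrices and three coordinates. Hence, at every nonzero $c\in W$, some coordinate can be moved toward zero so that both determinants increase.

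Given $c^0\in W$, consider the points of the closed box between $0$ and $c^0$ at which both determinants are at least their values at $c^0$. This is a compact subset of $W$. Minimize $\|c\|_1$ over its connected component containing $c^0$. By the previous paragraph, the minimizer is $0$. So $W$ is connected.

The two versions of $m_{123}$ therefore agree near $c=0$. Differentiate in $c_{13}$ at $c_{13}=c_{23}=0$. With $w=w_{12}$, formulas (A.1) and (A.2) give

$$
\frac{\partial m_{123}}{\partial c_{13}}=\frac{E[f_1'(X_1)f_2(X_2)]}{f_{11}}=\sum_{l\ge0}\gamma_{1,l+1}\gamma_{2l}\frac{w^l}{l!},\qquad c_{12}=\sum_{l\ge1}\gamma_{1l}\gamma_{2l}\frac{w^l}{l!}. \tag{A.7}
$$

The first series is thus the same function of $c_{12}$ in both models.

Suppose $\tilde\gamma_{jl}=\gamma_{jl}$ for $j=1,2$ and $l\le L$. This holds for $L=1$, since $\gamma_{j0}=Ey_j$ and $\gamma_{j1}=1$. Inverting the second series gives $w=c_{12}+O(c_{12}^2)$ and $\tilde w-w=O(c_{12}^{L+1})$. The coefficient of $c_{12}^L$ in the first series then gives

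$$
(\tilde\gamma_{1,L+1}-\gamma_{1,L+1})\gamma_{2L}=0.
$$

Exchanging items 1 and 2 gives the same conclusion for item 2, which completes the induction. ∎

Let $q\ge3$, and fix $\tau=(\tau_1,\dots,\tau_p)$ outside the null sets above. Suppose that $\tilde\gamma_1\ne\gamma_1$ with positive conditional probability. By (A.6), this happens with positive probability for one fixed value of $(\tilde\gamma_1,\tilde\gamma_2,\tilde\gamma_3)$.

The competing curves need not yet be fixed, because $\tilde w_{jj}$ may vary. Among the parameters of item $j$ with sequence $\tilde\gamma_j$, choose countably many so that every attainable value of $w_{jj}$ is at most one of theirs. On a smaller event of positive probability, there are then fixed $\bar\tau_1,\bar\tau_2,\bar\tau_3$ with $\bar\gamma_j=\tilde\gamma_j$ and $\bar w_{jj}\ge\tilde w_{jj}$.

Raising the diagonal of $(\tilde w_{ij})_{i,j\le3}$ to $\bar w_{jj}$ keeps the matrix positive semidefinite. It therefore defines a three-item model with the fixed item parameters $\bar\tau_j$ and the same value of $I$. By Lemma A.1, this model has the same law as the competitor.

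Since $q\ge3$, the vector $(\rho_{12},\rho_{13},\rho_{23})$ has a density. Lemma A.5 gives $\gamma_1=\bar\gamma_1=\tilde\gamma_1$, a contradiction.

### A.5. Two factors

Here $\zeta_j$ determines the curve $\tilde f_j$. Fix $\tau$, and fix any value of $(\tilde f_1,\tilde f_2,\tilde f_3)$ that has positive conditional probability. By (A.6), these values exhaust the probability.

**The angles agree.** Put $x_{ij}=\arcsin\rho_{ij}$. Among three planar unit vectors, either one angle is the sum of the other two, or the three angles sum to $2\pi$. Hence $s^Tx=\pi/2$ for some $s\in\{\pm1\}^3$. The law of $x$ is absolutely continuous with respect to area on these planes. Likewise, $\tilde s^T\tilde x=\pi/2$ for some sign vector $\tilde s$.

Equality of covariances gives, almost surely, $\tilde x_{ij}=\psi_{ij}(x_{ij})$, where

$$
\psi_{ij}=\arcsin\circ\,\tilde C_{ij}^{-1}\circ C_{ij}\circ\sin .
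$$

This function is analytic on an open interval $V_{ij}\ni0$, has positive derivative, and vanishes at $0$. For some fixed $s,\tilde s$, the identity

$$
\sum_{i<j}\tilde s_{ij}\psi_{ij}(x_{ij})=\pi/2
$$

holds on a subset of positive area of the convex set $\{s^Tx=\pi/2\}\cap\prod V_{ij}$. By analyticity it holds on the whole set.

Differentiation along the plane shows that the three numbers $s_{ij}\tilde s_{ij}\psi_{ij}'(x_{ij})$ are equal. Any two coordinates vary freely, so their common value is a constant $a$. Thus $\psi_{ij}(x)=a\,s_{ij}\tilde s_{ij}x$. Substitution gives $a=1$, and positivity of the derivative gives $\psi_{ij}(x)=x$.

So $\tilde\rho_{ij}=\rho_{ij}$, and (A.2) yields $\tilde f_{il}\tilde f_{jl}=f_{il}f_{jl}\ne0$ for the three pairs. Consequently,

$$
\tilde f_{jl}=\epsilon_lf_{jl}\quad(j=1,2,3),\qquad \epsilon_l\in\{\pm1\},\quad\epsilon_0=\epsilon_1=1.
$$

**The signs are positive.** Let $\tau$ be random again. The sequence $\epsilon$ is determined by $(\tau_1,\zeta_1)$, and also by $(\tau_2,\zeta_2)$. Apply (A.6) and Lemma A.4, with $\omega_1=\tau_1$ and with $\omega_2$ collecting all remaining variables. The law of $\epsilon$ is then purely atomic.

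Fix an atom, and define an isometry $J$ of $L^2(\varphi_1)$ by $JHe_l=\epsilon_lHe_l$. On the event that $\epsilon$ equals this atom, $\tilde f_j=Jf_j$. By Fubini's theorem, we can fix all variables except $(\alpha_{01},\alpha_{02})$ so that the event retains positive measure, $\rho_{13}\rho_{23}\ne0$, and all $f_{3l}\ne0$. Then $Jf_3$ is a fixed bounded function. The bilinear form

$$
\mathcal B(u,v)=E[u(X_1)v(X_2)f_3(X_3)]-E[Ju(X_1)\,Jv(X_2)\,Jf_3(X_3)]
$$

is bounded on $L^2(\varphi_1)$. It vanishes at $(f_1,f_2)$ for a non-null set of intercepts. By (A), the map $\alpha_{0j}\mapsto f_j\in L^2(\varphi_1)$ is analytic, so the form vanishes for all intercepts.

The translates of $f_j$ span a dense subspace of $L^2(\varphi_1)$. To see this, let $u$ be orthogonal to all of them. Then the convolution of $u\varphi_1$ with the reflection of $f_j'$ vanishes. The Fourier transform of the integrable function $f_j'$ is nonzero near the origin, and that of $u\varphi_1$ is entire. Hence $u=0$.

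It follows that $\mathcal B=0$. Gaussian integration by parts gives, for $l\ge1$,

$$
0=\mathcal B(He_1,He_l)=l\rho_{12}\rho_{23}^{l-1}f_{3,l-1}(1-\epsilon_l\epsilon_{l-1})+\rho_{13}\rho_{23}^lf_{3,l+1}(1-\epsilon_l\epsilon_{l+1}).
$$

By induction, every $\epsilon_l$ equals one. Hence $\tilde\gamma_1=\gamma_1$ almost surely.

We have shown that $\mathcal E$ is null for every $q\ge2$. Let $\mathcal N$ be the union of $\mathcal E$, the set where some entry of $\Sigma$ vanishes, and the exceptional sets of Lemmas A.2 and A.3 for $b=p$. All are rotation invariant. This proves Theorem 3.1. ∎

## Appendix B: Identification of the response surfaces

*Proof of Corollary 3.2.* Let $\theta\notin\mathcal N$, and let $\tilde\theta$ be a competitor, so that (2.2) holds. It is enough to show that $\tilde w_{jj}=w_{jj}$, or equivalently $\tilde\Sigma_{jj}=\lambda_j^2\Sigma_{jj}$, for every $j$. The curves and the Gram matrices of the $u_j$ then agree, which gives the required rotation.

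(a) We use the theorem of Bekker and ten Berge [3]: if $q<p$ and $(p-q)^2>p+q$, then for almost every $A$, the matrix $AA^T$ is the only positive semidefinite matrix of rank at most $q$ with its off-diagonal entries. The matrix $(\tilde\Sigma_{ij}/\lambda_i\lambda_j)$ has these properties, so it equals $\Sigma$.

(b) Drop the index $j$. Put $s=\Sigma_{jj}$, $\bar s=\tilde\Sigma_{jj}/\lambda^2$, $\Psi(x)=F(\alpha_0+x;\phi)$ and $\bar\Psi(x)=F(\tilde\alpha_0+\lambda x;\tilde\phi)$. Then $\mathcal S_s\Psi=\mathcal S_{\bar s}\bar\Psi$. If $s>\bar s$, injectivity gives $\bar\Psi=\mathcal S_{s-\bar s}\Psi$, which is entire. The case $s<\bar s$ is symmetric. So $s=\bar s$ when no link in the family is entire.

Now let $F=c+(d-c)F_0$. The limits of $G$ determine $c$ and $d$. The characteristic function $\chi$ of $F_0$ then satisfies

$$
\chi(t)=\chi(\lambda t)\exp(\mathrm iat+bt^2),\qquad b=\lambda^2(\bar s-s)/2,
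$$

for some real $a$. If $\lambda\ne1$, we may assume $\lambda<1$ by exchanging the two parameters. Iteration gives

$$
\chi(t)=\exp\{\mathrm iat/(1-\lambda)+bt^2/(1-\lambda^2)\},
$$

so $F_0$ is normal, which is excluded. Thus $\lambda=1$. Since $\chi$ is nonzero near $0$, we get $b=0$ and $s=\bar s$.

For probit items, the law of $y$ depends only on the thresholds $\alpha_{0j}(1+\Sigma_{jj})^{-1/2}$ and on the off-diagonal entries of

$$
\Sigma^*=\big(\Sigma_{ij}(1+\Sigma_{ii})^{-1/2}(1+\Sigma_{jj})^{-1/2}\big).
$$

When $A$ has full rank, $\Sigma^*$ ranges over an open subset of a manifold of dimension $pq-q(q-1)/2$. This exceeds $\binom p2$ when $(p-q)^2<p+q$. By the constant rank theorem, almost every $\Sigma^*$ lies on a nonconstant path with fixed off-diagonal entries. Holding the thresholds fixed along this path gives competitors with different curves. ∎

*Condition (R) for $F=c+(d-c)F_0$ with $F_0$ non-normal.* The curve determines its parameters as explained in Section 4. Suppose that

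$$
a_0+a_1F_0+(a_2+a_3\eta)F_0'+a_4F_0''=0.
$$

Average this identity between $t$ and $2t$, and let $t\to\pm\infty$. Since $F_0'$ is bounded and integrable, we obtain $a_0=a_1=0$. If $a_4\ne0$, the density $F_0'$ is the exponential of a quadratic, and so is normal. Hence $a_4=0$, and then $a_2=a_3=0$. ∎

## Appendix C: Consistency and normality of the AGH estimators

**Lemma C.1.** *Under (A) and (Q), for every $N$ there is $C_N$ such that $\sup_{\Theta_c}|\ell_k-\ell|\le C_Nnk^{-N}$ for all large $k$.*

*Proof.* The probabilities $P(y;\theta)$ are bounded away from zero on $\Theta_c$, so it suffices to bound $P_k-P$. After the substitution $z=\hat z+\sqrt2Tx$, the integrands form a bounded subset of the Schwartz space, by (A) and (Q).

Expand them in tensor products of the functions $\mathsf h_l(\sqrt2x_i)$, where $\mathsf h_l$ is the normalized Hermite function. The coefficients decay faster than any power of the indices, uniformly on $\Theta_c$. Each $\mathsf h_l(\sqrt2x)$ is a polynomial of degree $l$ times $e^{-x^2}$. The rule is therefore exact for the terms whose indices are all below $2k$. Since $\|\mathsf h_l\|_\infty\le1$ and $\|\mathsf h_l\|_1=O(\sqrt{l+1})$, the sum of the other terms decays faster than any power of $k$ in both norms.

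It remains to bound the total weight by a power of $k$. The Gauss rule does not overestimate an even monomial, whose derivative of order $2k$ is nonnegative. So it does not overestimate $e^{(1-1/k)x^2}$. Using $x_t^2\le2k+1$, we obtain

$$
\sum_tv_te^{x_t^2}\le e^3\sum_tv_te^{(1-1/k)x_t^2}\le e^3\sqrt{\pi k}.\qquad∎
$$

*Proof of Proposition 3.3.* Let $\hat P$ be the empirical law of the patterns. Lemma C.1 and the definition of $\hat\theta$ give, for the Kullback–Leibler divergence,

$$
\mathrm{KL}(\hat P\,\|\,P_{\hat\theta})\le\mathrm{KL}(\hat P\,\|\,P_{\theta_0})+2C_{2N}k^{-2N}+o(n^{-1})=O_p(n^{-1}+k^{-2N}).
$$

By Pinsker's inequality, $\|m(\hat\theta)-m(\theta_0)\|=O_p(n^{-1/2}+k^{-N})$.

The competitors of $\theta_0$ in $\Theta_c$ form a compact set. Cover it by finitely many of the neighborhoods in Lemma A.3. By compactness of $\Theta_c$, the estimator lies in one of them with probability tending to one. There $\iota$ is a Lipschitz function of $m$. By Theorem 3.1, its value at $m(\theta_0)$ is $\iota(\theta_0)$. ∎

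*Proof of Proposition 3.4.* A rotation-invariant null set meets the triangular parameter space in a null set, by the QR decomposition. So Corollary 3.2 and Lemma A.2 hold at almost every triangular $\theta_0$.

By Corollary 3.2 and (R), $\theta_0$ is its only competitor in $\Theta_c$. Since $m(\hat\theta)\to m(\theta_0)$ in probability, $\hat\theta$ is consistent. By Lemma A.2, $Dm$ is injective at $\theta_0$, and $A\mapsto AA^T$ is an immersion on triangular matrices with positive diagonal. All cell probabilities are positive and smooth, so $B(\theta_0)$ is nonsingular.

Finally, Lemma C.1 with $N>1/\varrho$ gives $\ell(\hat\theta)\ge\sup_{\Theta_c}\ell-o(1)$. A consistent estimator that maximizes a smooth log-likelihood to this accuracy, at an interior point with nonsingular information, has the stated normal limit [24, Theorem 5.23]. ∎
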